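# Reverse-KL Convergence of Score-Based Discrete Diffusion Models: Deterministic versus Exponential Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

The discrete-time sampler of Zhang, Chen and Gu (2025) freezes the score at each of $K$ noise levels and runs the resulting Continuous Time Markov Chain (CTMC) for a fixed duration. We ask whether freezing time can make the sampler produce sequences that the data distribution almost never produces. We measure this by the reverse Kullback–Leibler (KL) divergence, and find that the answer depends on whether the durations are random. With deterministic durations, the sampler can lock onto the boundary between two modes and return a sequence from a set of data probability $e^{-\Omega(d)}$. Order $d$ steps are necessary and sufficient to exclude this in the presence of small score errors, and no dimension-free number of steps suffices even with exact scores. With exponentially distributed durations, the reverse KL divergence from the early-stopped data law is at most the score error along the sampler's path plus $23d/K$. This holds for every distribution on $[S]^d$ and every $S$, and a similar bound holds for every irreducible forward rate matrix.

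## 1 Introduction

Discrete diffusion models (Austin et al., 2021; Campbell et al., 2022; Lou et al., 2024) generate a sequence in $[S]^d$ by reversing a noising CTMC. The reverse rates depend on time through the score. Zhang et al. (2025) discretize this dependence alone: during each step the noise level is frozen, while the rates continue to follow the current state. Their sampler therefore isolates the effect of using finitely many noise levels.

Like most analyses in this area, theirs concerns the forward divergence $D_{\mathrm{KL}}(q\Vert\hat p)$, where $q$ is the target and $\hat p$ is the output law. A forward bound of $\epsilon$ per token says that the sampler covers the data. It still allows $\hat p$ to put nearly all its mass on sequences that the data never produces. The reverse divergence excludes this, since every event $G$ satisfies

$$
\hat p(G)\log\frac1{q(G)}\le D_{\mathrm{KL}}(\hat p\Vert q)+\log2. \tag{1}
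$$

Moreover, $D_{\mathrm{KL}}(\hat p\Vert q)/d$ is the log generative perplexity, as judged by $q$, minus the sampler's entropy per token. This leads to our question.

*How many noise levels does the time-frozen sampler need to make the reverse KL divergence small per token?*

We obtain two results.

1. **Deterministic durations need $\Theta(d)$ levels.** For a fixed horizon and any grid with $K\ll d$ steps of size at most $1/10$, the reverse KL divergence can be $\Omega(d)$ while the score error per token tends to zero. The data distribution is a mixture of two product measures. On uniform grids, failure occurs even when every score entry has an arbitrarily small relative error. For $K\le c\log d$, it occurs with exact scores.

2. **Exponential durations need $O(1/\epsilon)$ levels.** Replacing the update $\exp(h\hat Q^\top)$ by $(I-h\hat Q^\top)^{-1}$ amounts to running each frozen chain for an exponential time. This removes the failure for every data distribution and every estimator. On a suitable grid, initialization and discretization together cost at most $23/K$ per token, and the score error enters with coefficient one.

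**Notation.** Bold letters denote states, and distributions are column vectors. The uniform law on $[S]^d$ is $\pi^d$. We write $D_I(a\Vert b)=a\log(a/b)-a+b$, with $D_I(0\Vert b)=b$. The KL divergence between Bernoulli laws with means $a$ and $b$ is $\mathrm{kl}(a\Vert b)$. We set $\operatorname{sgn}0=1$.

## 2 Related Work

**Table 1.** Results for uniform-rate discrete diffusion. Here $h$ is the largest step, $\epsilon_{\rm score}$ is a score error under the forward process, and $\epsilon_{\rm on}$ is the score error under the sampler, defined in (4).

| Sampler | KL direction | Result | Reference |
|---|---|---|---|
| Exact simulation, $S=2$ | forward | $\lesssim de^{-T}+\epsilon_{\rm score}$ | Chen and Ying (2024) |
| $\tau$-leaping | forward | $\lesssim de^{-T}\log S+\epsilon_{\rm score}+hd\log(S/h)$ | Dmitriev et al. (2026) |
| Frozen time, deterministic durations | reverse | can be $\Omega(d)$ with $\epsilon_{\rm on}=O(\sqrt{Kd})$, for $K\le cd$ | Theorem 1 |
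| Frozen time, exponential durations | reverse | $\le\epsilon_{\rm on}+23d/K$ | Theorem 3 |

**Convergence Analysis of Diffusion Models.** The closest work is Zhang et al. (2025), discussed in Section 5. The bound of Dmitriev et al. (2026) gives a dimension-free step count for the forward divergence per token. Feng et al. (2025) obtain such a count for masked diffusion on $n$-gram data, with perplexity evaluated on data samples, which is again the forward direction. For Gaussian diffusion, Lee et al. (2022) control a $\chi^2$ divergence in the reverse direction under smoothness assumptions, and Dupuis et al. (2026) give reverse KL bounds in continuous time. We know of no earlier separation between deterministic and random durations for this sampler.

**Hallucination.** Aithal et al. (2024) attribute samples that fall between modes to smoothing of the learned score. Ashiq et al. (2026) show that deterministic Gaussian samplers can become stuck between modes while stochastic ones escape. Sarkar (2026) describes mode boundaries as shocks of a Burgers equation. In our example the sampler is stochastic and the score may be exact. The trapping comes from the jumps in the noise level.

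**Random Step Lengths.** Exponential durations are used to avoid resonance in Hamiltonian Monte Carlo (Bou-Rabee and Sanz-Serna, 2017). We use the classical fact that the law at an exponential time is the normalized expected occupation measure. Zhang and Cutkosky (2024) use this fact to dispense with smoothness in nonconvex optimization, and it plays the same role here. Our Lemma 1 is a standard relative entropy computation (cf. Yau, 1991). Our grid is a version of the cosine schedule (Nichol and Dhariwal, 2021; Zhang and Syed, 2025). The estimator in Theorem 2 borrows the idea of sliding-mode control (Utkin, 1977).

## 3 Backgrounds on Score-Based Discrete Diffusion Model

Let $Q$ be an irreducible rate matrix on a finite set $\mathcal X$. The forward marginals $q_t=\exp(tQ^\top)p_{\rm data}$ are positive for $t>0$. The score is $s_t(\mathbf x,\mathbf y)=q_t(\mathbf y)/q_t(\mathbf x)$. At noise level $t$, the reverse process jumps from $\mathbf x$ to $\mathbf y$ at rate $Q(\mathbf y,\mathbf x)s_t(\mathbf x,\mathbf y)$. The forward equation gives

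$$
u_t(\mathbf x):=\partial_t\log q_t(\mathbf x)=\sum_{\mathbf y\ne\mathbf x}Q(\mathbf y,\mathbf x)s_t(\mathbf x,\mathbf y)+Q(\mathbf x,\mathbf x). \tag{2}
$$

We compare two score fields at a state by

$$
\mathcal D(f\Vert g)(\mathbf x)=\sum_{\mathbf y\ne\mathbf x}Q(\mathbf y,\mathbf x)\,D_I\big(f(\mathbf x,\mathbf y)\Vert g(\mathbf x,\mathbf y)\big).
$$

## 4 Problem Setting

**Forward Process.** Unless stated otherwise, $\mathcal X=[S]^d$ and $Q$ is the uniform rate matrix, under which each token moves to each other value at rate $1/S$. Then

$$
q_t(\mathbf x)=\sum_{\mathbf z}p_{\rm data}(\mathbf z)\,a_t^{\,d-\mathrm{Ham}(\mathbf z,\mathbf x)}\,b_t^{\,\mathrm{Ham}(\mathbf z,\mathbf x)},\qquad b_t=\frac{1-e^{-t}}S,\quad a_t=b_t+e^{-t}, \tag{3}
$$

where $\mathrm{Ham}$ is the Hamming distance.

**Algorithm.** Fix a grid $\delta=t_0<\dots<t_K=T$, and put $h_k=t_k-t_{k-1}$ and $h=\max_kh_k$. Let $\hat s_k\ge0$ estimate $s_{t_k}$. Let $\hat Q_k$ be the rate matrix with off-diagonal entries $\hat Q_k(\mathbf x,\mathbf y)=Q(\mathbf y,\mathbf x)\hat s_k(\mathbf x,\mathbf y)$.

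The sampler starts from $\hat p_K=\pi^d$. For $k=K,\dots,1$, *step $k$* runs the chain $(Z^k_r)_{r\ge0}$ with rates $\hat Q_k$ for a duration $H_k$, taking the law from $\hat p_k$ to $\hat p_{k-1}$. The output law is $\hat p=\hat p_0$. We compare two clocks.

- The *deterministic clock* of Zhang et al. (2025) sets $H_k=h_k$, so that $\hat p_{k-1}=\exp(h_k\hat Q_k^\top)\hat p_k$.
- The *exponential clock* draws independent exponential durations $H_k$ with means $\tau_k$, so that $\hat p_{k-1}=(I-\tau_k\hat Q_k^\top)^{-1}\hat p_k$.

As in that paper, $K$ counts noise levels, and one step may contain many jumps. Appendix C gives an implementation.

**Score Error.** The reverse divergence is an expectation under the sampler, so we measure the score error there too:

$$
\epsilon_{\rm on}=\sum_{k=1}^K\mathbb E\int_0^{H_k}\mathcal D(\hat s_k\Vert s_{t_k})(Z_r^k)\,\mathrm dr. \tag{4}
$$

This involves the true score only at the grid points. We call an estimator *$\eta$-accurate*, for $\eta\le1$, if $|\log(\hat s_k/s_{t_k})|\le\eta$ for all $k$ and all neighboring states.

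Some statements use the bounded-score assumption of Zhang et al. (2025).

**Assumption 1.** The law $p_{\rm data}$ is positive, and $p_{\rm data}(\mathbf y)\le L\,p_{\rm data}(\mathbf x)$ whenever $\mathrm{Ham}(\mathbf x,\mathbf y)=1$.

The forward kernel commutes with translations of $\mathbb Z_S^d$, so Assumption 1 gives $s_t\le L$ on neighbors for all $t$. Also, $D_I(se^z\Vert s)\le sz^2$ for $|z|\le1$. Under Assumption 1, an $\eta$-accurate estimator therefore satisfies

$$
\epsilon_{\rm on}\le\eta^2Ld\sum_k\mathbb EH_k. \tag{5}
$$

## 5 Main Results

For the lower bounds we take $S=2$ and write tokens as signs. Let $\mathrm{Rad}(\alpha)$ be the law of a sign with mean $\alpha$, and let $m(\mathbf x)$ be the average of the first $n$ coordinates. Define

$$
\mu_w=(1-w)\,\mathrm{Rad}(\tfrac14)^{\otimes n}+w\,\mathrm{Rad}(\tfrac13)^{\otimes n},\qquad G=\Big\{\mathbf x:\big|m(\mathbf x)-\tfrac7{24}e^{-\delta}\big|\le\tfrac1{100}\Big\}.
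$$

The law $\mu_w$ satisfies Assumption 1 with $L=2$, and $G$ lies midway between its two noised modes. For $\delta\le1/10$, the values of $m$ on $G$ are at distance at least $1/40$ from both means. Hoeffding's inequality and (1) give

$$
q_\delta(G)\le e^{-n/3200},\qquad D_{\mathrm{KL}}(\hat p\Vert q_\delta)\ge\frac{n\,\hat p(G)}{3200}-\log2. \tag{6}
$$

**Theorem 1 (Deterministic clock, arbitrary grid).** *For every $T\ge3$ there are $c,C>0$, depending only on $T$, with the following property. Let $n=d$, and take any grid with $h\le1/10$ and $0\le\delta\le1/10$. There is $w\in(0,1)$ such that, for $p_{\rm data}=\mu_w$ and the deterministic clock:*

*(a) some estimator has $\epsilon_{\rm on}\le C\sqrt{Kd}$ and gives $\hat p(G)\ge1-C\sqrt{K/d}$;*

*(b) if $K\le c\log d$, the exact scores give $\hat p(G)\ge1-d^{-1/8}$.*

The proof is in Appendix A.2. The weight $w$ depends on the grid, and the estimator in (a) is accurate only along the sampler's path. On uniform grids, both features can be removed.

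**Theorem 2 (Deterministic clock, uniformly accurate scores).** *Let $d=2n$ and $p_{\rm data}=\mu_{1/2}\otimes\pi^n$. For every $\eta\in(0,1]$ there are $c_\eta,C_\eta>0$ with the following property. For every uniform grid with*

$$
0\le\delta\le\tfrac1{10},\qquad T\ge\log(1/\eta)+5,\qquad C_\eta\frac{\log d}d\le h\le c_\eta,
$$

*there is an $\eta$-accurate estimator for which the deterministic clock gives $\hat p(G)\ge1-1/d$.*

The proof is in Appendix A.3. The data has two equally likely modes, and the sampler almost always returns a point midway between them. By (6), the reverse KL divergence per token is at least $1/6400-o(1)$, however small $\eta$ and $h$ are.

Steps of order $1/d$ do prevent this failure.

**Proposition 1.** *Under Assumption 1, if $hdL\le1$, the deterministic clock satisfies*

$$
D_{\mathrm{KL}}(\hat p\Vert q_\delta)\le D_{\mathrm{KL}}(\pi^d\Vert q_T)+2\epsilon_{\rm on}+2dLT(hdL)^2.
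$$

With the exponential clock, the step size need not depend on $d$.

**Theorem 3 (Exponential clock).** *The following hold for every data distribution and every estimator.*

*(a) On any grid with $\delta>0$, the means $\tau_k=h_k$ give*

$$
D_{\mathrm{KL}}(\hat p\Vert q_\delta)\le D_{\mathrm{KL}}(\pi^d\Vert q_T)+\epsilon_{\rm on}+\frac{dh}\delta.
$$

*The first term on the right is at most $2de^{-T}$ for $T\ge1$.*

*(b) Put $\vartheta=\arccos(S^{-1/2})/(K+2)$ and $\beta_t=\log(a_t/b_t)$. Choose the grid and the means by*

$$
a_{t_k}=\cos^2\big((k+1)\vartheta\big),\qquad\tau_k=\frac{\beta_{t_k}-\beta_{t_{k-1}}}{\beta'_{t_k}}.
$$

*Then $\delta=O(K^{-2})$ and*

$$
D_{\mathrm{KL}}(\hat p\Vert q_\delta)\le\epsilon_{\rm on}+\frac{23d}K.
$$

*If Assumption 1 holds, then also $D_{\mathrm{KL}}(\hat p\Vert p_{\rm data})\le\epsilon_{\rm on}+23d/K+3Ld/K^2$.*

*(c) Let $Q$ be any irreducible rate matrix on a finite set, with exit rates at most $\Lambda$, and let $\hat p_K$ be any positive law. The choices $t_k=T(k+1)^2/(K+1)^2$ and $\tau_k=t_k\log(t_k/t_{k-1})$ give*

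$$
D_{\mathrm{KL}}(\hat p\Vert q_\delta)\le D_{\mathrm{KL}}(\hat p_K\Vert q_T)+\epsilon_{\rm on}+\frac{5\Lambda T}K.
$$

The proof is in Appendix A.4. To see the effect of the clock, keep the data, grid and estimator of Theorem 2, with $\delta>0$, and only randomize the durations. By part (a) and (5), the reverse KL divergence per token is then at most $2e^{-T}+2\eta^2T+h/\delta$.

Combining these results gives the following step complexities.

**Corollary 1.** *Fix $A\ge2$, $0<\epsilon\le10^{-4}$, $0<\delta\le1/10$ and $T\ge\log(2A/\epsilon)$. Among grids with $h\le1/10$, consider the least $K$ for which*

$$
D_{\mathrm{KL}}(\hat p\Vert q_\delta)\le A\big(D_{\mathrm{KL}}(\pi^d\Vert q_T)+\epsilon_{\rm on}\big)+\epsilon d
$$

*holds for all estimators and all data on $\{\pm1\}^d$ satisfying Assumption 1 with $L=2$. For the deterministic clock, it is $\Theta(d)$ as $d\to\infty$. For the exponential clock with $\tau_k=h_k$, it is at most $\lceil T/(\epsilon\delta)\rceil$ for every $d$.*

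Indeed, in the example of Theorem 1(a) the right side is at most $2\epsilon d+AC\sqrt{Kd}$. This contradicts (6) when $K/d$ is small. The two upper bounds follow from Proposition 1 and Theorem 3(a) on uniform grids.

Randomizing the clock also costs little per token in the forward direction.

**Proposition 2.** *Suppose that $\tau_k\ge h_k$, the estimators are positive, and the exit rates of every $\hat Q_k$ are at most $R$. Then the exponential clock satisfies*

$$
D_{\mathrm{KL}}(q_\delta\Vert\hat p)\le D_{\mathrm{KL}}(q_T\Vert\pi^d)+\sum_k\int_{t_{k-1}}^{t_k}\mathbb E_{q_t}\mathcal D(s_t\Vert\hat s_k)\,\mathrm dt+\sum_k\big(1+\log(1+\tau_kR)\big).
$$

The first two terms are the usual Girsanov bound for the deterministic clock. For a fixed schedule and $R=O(d)$, the last term is $O(\log d)$, which vanishes per token. Both propositions are proved in Appendix A.5.

**Comparison with Zhang et al. (2025).** Lemmas 3 and 5 of that paper state that, at a fixed positive noise level, each score entry moves by $O(h)$ during a step, uniformly in the state and in $d$. Such a bound would answer our question at once, but it does not hold for general data. Its proof uses a product form for the backward transition kernel, which can fail when tokens are dependent.

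For example, under $\mu_{1/2}$ take a state whose average lies strictly between the mode boundaries (10) at two nearby times. As $d\to\infty$, its score switches from that of one component to that of the other, however close the two times are. We do not use those lemmas. Theorem 3 rests on a one-sided bound that holds for all data.

## 6 Overview of Key Proof Techniques

**Entropy Balance over One Step.** We track the divergence from the marginal at the current noise level. While the level is frozen, its rate of change is controlled by the following lemma.

**Lemma 1.** *Let $\nu$ be a positive law, let $t>0$, and let $\hat Q$ be built from an estimator $\hat s$. Then*

$$
\big\langle\hat Q^\top\nu,\ \log(\nu/q_t)\big\rangle\le\mathbb E_\nu\big[\mathcal D(\hat s\Vert s_t)-u_t\big].
$$

When the level drops from $t$ to $t'<t$, the divergence increases by the expectation of $\log(q_t/q_{t'})$. Define

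$$
\Delta(t',t,\tau)=\max_{\mathbf x}\Big[\log\frac{q_t(\mathbf x)}{q_{t'}(\mathbf x)}-\tau u_t(\mathbf x)\Big].
$$

The function $t\mapsto\log q_t(\mathbf x)$ can bend sharply upward but not downward, so $\Delta$ is of second order in the step.

**Lemma 2.** *Let $0<t'<t$.*

*(a) For the uniform rate matrix, $\Delta(t',t,t-t')\le d(t-t')\big[(e^{t'}-1)^{-1}-(e^t-1)^{-1}\big]$.*

*(b) For the uniform rate matrix, $\Delta\big(t',t,(\beta_t-\beta_{t'})/\beta'_t\big)\le d\,\mathrm{kl}(a_t\Vert a_{t'})$.*

*(c) For any irreducible $Q$ with exit rates at most $\Lambda$, $\Delta\big(t',t,t\log(t/t')\big)\le\Lambda D_I(t\Vert t')$.*

Apart from $\Delta$ and the score error, a step of duration $H$ thus increases the divergence by at most

$$
\tau\,\mathbb Eu_t(Z_H)-\mathbb E\int_0^Hu_t(Z_r)\,\mathrm dr. \tag{7}
$$

If $H$ is exponential with mean $\tau$, then every function $f$ satisfies

$$
\mathbb E\int_0^Hf(Z_r)\,\mathrm dr=\int_0^\infty e^{-r/\tau}\,\mathbb Ef(Z_r)\,\mathrm dr=\tau\,\mathbb Ef(Z_H). \tag{8}
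$$

Hence (7) is exactly zero. If $H=\tau$ is deterministic, (7) is a quadrature error for a function of size $d$, and it can have the same sign in every step.

**Riding the Mode Boundary.** For $\mu_w$, the average $m$ increases slowly below the mode boundary and faster above it. The boundary stands still during a step and jumps forward between steps. A trajectory can therefore cross the boundary, be overtaken at the next change of level, and repeat. The intermediate value theorem gives a noiseless trajectory that ends midway between the modes.

**Stabilizing the Trajectory.** This trajectory is unstable, but a deviation grows by at most a constant factor per step. This gives Theorem 1(b). Each step adds a fluctuation of order $\sqrt{h/d}$, while the trajectory advances by order $h$. When $hd$ is large, a small change of speed can cancel the fluctuation, which gives Theorem 1(a). For Theorem 2, the estimator uses the $n$ uniform coordinates as a stopwatch, to tell whether the other coordinates are early or late.

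## 7 Conclusion and Future Work

We showed that the reverse KL behavior of the time-frozen sampler depends on the law of its step durations. For a per-token guarantee that tolerates score error, deterministic durations need $\Theta(d)$ noise levels, and exponential durations need $O(1/\epsilon)$.

Several limitations remain. We count noise levels rather than network evaluations. The error $\epsilon_{\rm on}$ differs from the usual training loss, and the estimators in Theorems 1(a) and 2 are adversarial. With exact scores, our lower bound for the deterministic clock is only of order $\log d$, and we do not know the true order. It would also be interesting to know which other duration laws give dimension-free bounds, and whether a similar cancellation is available for $\tau$-leaping.

## A Main Proofs

### A.1 The Frozen Dynamics for Two Modes

Write $\alpha_1=1/4$, $\alpha_2=1/3$ and $\rho_k=e^{-t_k}$. At level $t_k$, the mixture $\mu_w$ has components $\mathrm{Rad}(\alpha_j\rho_k)^{\otimes n}$, for $j=1,2$.

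The score of $\mathrm{Rad}(\alpha)^{\otimes n}$ for flipping $x^i$ is $(1-\alpha x^i)/(1+\alpha x^i)$, and the flip rate is half of this. Under these rates, the drift of $m$ at $m=y$ is

$$
v(\alpha,y)=\frac{2\alpha-y(1+\alpha^2)}{1-\alpha^2}=y+\frac{2(\alpha-y)}{1-\alpha^2}. \tag{9}
$$

On $I_k=[-1,0.4\rho_k]$, both functions $v(\alpha_j\rho_k,\cdot)$ take values in $[v_0,2]$, where $v_0=0.07e^{-T}$.

We have $\partial_\alpha\log\mathrm{Rad}(\alpha)^{\otimes n}(\mathbf x)=n(m(\mathbf x)-\alpha)/(1-\alpha^2)$. The posterior odds of the second component at $m=y$ are therefore $\exp\big(n\Theta_k(y-y_k^*)\big)$, where

$$
\Theta_k=\int_{\alpha_1\rho_k}^{\alpha_2\rho_k}\frac{\mathrm d\alpha}{1-\alpha^2}\ge\frac{\rho_k}{12},\qquad y_k^*=\frac1{\Theta_k}\Big(\int_{\alpha_1\rho_k}^{\alpha_2\rho_k}\frac{\alpha\,\mathrm d\alpha}{1-\alpha^2}+\frac1n\log\frac{1-w}w\Big). \tag{10}
$$

For $y\in\mathbb R$, define $V_k(y)=v(\alpha_j\rho_k,\tilde y)$. Here $\tilde y$ is the point of $I_k$ nearest to $y$, and $j=1$ if $y<y_k^*$ and $j=2$ otherwise.

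The score of a mixture is the posterior average of the component scores. So the drift $B_k$ of $m$ under the exact frozen score satisfies

$$
B_k(y)\in[v_0,2],\qquad|B_k(y)-V_k(y)|\le2e^{-n\rho_k|y-y_k^*|/12}\qquad(y\in I_k). \tag{11}
$$

An *orbit* is a path $y(t)$, run from $t=T$ down to $t=\delta$, that moves with velocity $V_k$ during step $k$. Precisely, with $y_k=y(t_k)$,

$$
\psi_k\big(y(t_k-r)\big)=r\quad(0\le r\le h_k),\qquad\text{where }\ \psi_k(y)=\int_{y_k}^y\frac{\mathrm dz}{V_k(z)}.
$$

We need two lemmas, which are proved in Appendix B.

**Lemma 3 (An orbit between the modes).** *Let $h,\delta\le1/10$. There is an orbit with $y_0=\frac7{24}e^{-\delta}$ that stays in $[0,0.37\rho_k]$ during every step $k$, in each of the following cases:*

*(i) $T\ge3$, the starting point is $y_K=0$, and $w\in(0,1)$ is suitably chosen;*

*(ii) $w=1/2$, and the starting point $y_K\in[e^{-T}/4,e^{-T}/3]$ is suitably chosen.*

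**Lemma 4 (Travel time).** *Fix $0<c_0\le C_0$, $y^*\in\mathbb R$ and $\ell\le1$. Let $V:\mathbb R\to[c_0,C_0]$ be $C_0$-Lipschitz on each of at most three intervals that partition $\mathbb R$. Suppose that a path satisfies*

$$
Y_r=Y_0+\int_0^r\lambda_\sigma B_\sigma\,\mathrm d\sigma+M_r\qquad(0\le r\le\ell),
$$

*where, for almost every $\sigma$,*

$$
\lambda_\sigma\in[\tfrac12,2],\qquad B_\sigma\in[c_0,C_0],\qquad|B_\sigma-V(Y_\sigma)|\le C_0e^{-c_0n|Y_\sigma-y^*|}.
$$

*If $\varepsilon\ge\max\{\sup_r|M_r|,\sqrt{\ell/n}\}$, then*

$$
\int_{Y_0}^{Y_r}\frac{\mathrm dy}{V(y)}=\int_0^r\lambda_\sigma\,\mathrm d\sigma+O(\varepsilon)\qquad(0\le r\le\ell),
$$

*with a constant depending only on $c_0$ and $C_0$.*

We apply this pathwise to $Y_r=m(Z_r^k)$, with $M$ its martingale part during the step. If each coordinate flips at rate at most $R$, then $M$ has jumps of size $2/n$ and predictable variation at most $4Rr/n$. Doob's inequality and the Bernstein inequality for martingales (Dzhaparidze and van Zanten, 2001) give

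$$
\mathbb E\sup_{r\le h_k}|M_r|\le4\sqrt{\frac{Rh_k}n},\qquad\mathbb P\Big(\sup_{r\le h_k}|M_r|>\varepsilon\Big)\le2\exp\Big(-\frac{n\varepsilon^2}{8Rh_k+4\varepsilon}\Big). \tag{12}
$$

### A.2 Proof of Theorem 1

Constants in this proof depend only on $T$. We may assume $K\le d$, since otherwise (a) holds trivially with exact scores and $C\ge1$. Take $w$ and the orbit from Lemma 3(i).

Let $e_k$ be the distance between the sampler's average and $y_k$ at the start of step $k$, and let $e_0$ be the final distance to $y_0$. With $M$ the martingale of step $k$, put

$$
\varepsilon_k=\sup_{r\le h_k}|M_r|+\sqrt{h_k/d}+1/d,\qquad W=e_K+\sum_k\varepsilon_k.
$$

The flip rates below are bounded by a constant, and $\mathbb Ee_K\le d^{-1/2}$. By (12) and the Cauchy–Schwarz inequality,

$$
\mathbb EW=O\big(\sqrt{K/d}\big). \tag{13}
$$

**Part (a).** Let $\Gamma=1+2/v_0$, and set $\hat s_k(\mathbf x,\cdot)=g_k(m(\mathbf x))\,s_{t_k}(\mathbf x,\cdot)$, where

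$$
g_k(y)=\begin{cases}\Gamma,&y<y_k,\\1,&y_k\le y<y_{k-1},\\0,&y\ge y_{k-1}.\end{cases}
$$

Fix a step $k$. Let $\tilde V$ equal $\Gamma V_k$ below $y_k$ and $V_k$ elsewhere. Put

$$
\psi(y)=\int_{y_k}^y\frac{\mathrm dz}{\tilde V(z)},\qquad\phi=\psi(Y_0),\qquad\ell_k=\min\{|\phi|,h_k\}.
$$

The map $\psi$ is bi-Lipschitz, and the estimator is exact where $0\le\psi<h_k$.

If $\phi\ge h_k$, the chain does not move during this step. Otherwise, it stays in $I_k$ until it first reaches $[y_{k-1},\infty)$. It then stops, with an overshoot of at most $2/d$. Up to that time, (11) and Lemma 4, with $V=\tilde V$ and $\lambda=1$, give $\psi(Y_r)=\phi+r+O(\varepsilon_k)$.

It follows in all cases that the time spent where the estimator is inexact is at most $\ell_k+O(\varepsilon_k)$. When $\phi<h_k$, it also follows that $\psi(Y_{h_k})=\min\{\phi+h_k,h_k\}+O(\varepsilon_k)$. We claim that

$$
e_{k-1}\le e_k-v_0\ell_k+O(\varepsilon_k). \tag{14}
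$$

There are three cases.

- If $\phi\ge h_k$, then $e_{k-1}=e_k-(y_{k-1}-y_k)\le e_k-v_0h_k$.
- If $0\le\phi<h_k$, then $e_{k-1}=O(\varepsilon_k)$ and $e_k\ge v_0\phi$.
- If $\phi<0$, the noiseless path $\psi^{-1}(\phi+r)$ advances by at least $\Gamma v_0\ell_k$ in its first $\ell_k$ units of time. It advances by at least $y_{k-1}-y_k-2\ell_k$ in the remaining time, and ends below $y_{k-1}$. Its final distance from $y_{k-1}$ is thus at most $e_k-(\Gamma v_0-2)\ell_k=e_k-v_0\ell_k$.

Summing (14) gives $e_0+v_0\sum_k\ell_k=O(W)$. Since $\mathcal D(\hat s_k\Vert s_{t_k})=O(d)$ everywhere, (13) yields $\epsilon_{\rm on}=O(d\,\mathbb EW)=O(\sqrt{Kd})$. By Markov's inequality, $1-\hat p(G)=\mathbb P(e_0>1/100)=O(\sqrt{K/d})$.

**Part (b).** Use the exact scores. In step $k$, apply Lemma 4 with $V=V_k$ and $\lambda=1$, up to the first exit from $I_k$. Since $\psi_k$ is bi-Lipschitz, there is a constant $C_1\ge1$ such that

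$$
|Y_r-y(t_k-r)|\le C_1(e_k+\varepsilon_k).
$$

The orbit stays at least $0.03e^{-T}$ below the top of $I_k$. So whenever the right side is smaller than $0.03e^{-T}$, there is no exit, and $e_{k-1}\le C_1(e_k+\varepsilon_k)$.

Choose $c$ so that $K\le c\log d$ implies $C_1^K\le d^{1/8}$. Since $K\ge1$, decreasing $c$ also makes $d$ as large as we need. On the event $W\le d^{-1/4}$, induction shows that there is no exit in any step and that $e_0\le C_1^KW\le d^{-1/8}\le1/100$. By (13), this event fails with probability $O(\sqrt K\,d^{-1/4})\le d^{-1/8}$. $\square$

### A.3 Proof of Theorem 2

Put $\zeta=\eta/2$ and $\kappa=\sinh\zeta$. Let $t_J$ be the smallest grid point that is at least $\log(10/\zeta)$. For $h\le1/10$, we have $t_J+1\le T$. Take the orbit of Lemma 3(ii) on the grid $t_0<\dots<t_J$. It starts at $y_J\in[0,\zeta/30]$.

Constants in this proof depend only on $\eta$. We choose a small $\gamma=\gamma(\eta)$, then $c_\eta\le\gamma$ small, and then $C_\eta$ large. Put $\varepsilon=\gamma h$.

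**The estimator.** Let $Y$ and $Y'$ be the averages of the first and second blocks of $n$ coordinates. To *steer* a block with average $\xi$ toward a target $\xi^*$ means to use the estimate $\exp\big(-\zeta x^i\operatorname{sgn}(\xi^*-\xi)\big)$ for flipping its coordinate $x^i$. The drift of $\xi$ is then

$$
\kappa\operatorname{sgn}(\xi^*-\xi)-\xi\cosh\zeta. \tag{15}
$$

Let $y'_k=0$ for even $k$ and $y'_k=\kappa h/2$ for odd $k$. The estimator has three stages.

1. If $t_k>t_J+1$, all its entries equal $1$.
2. If $t_J<t_k\le t_J+1$, it steers $Y$ toward $y_J$ and $Y'$ toward $y'_J$.
3. If $k\le J$, it steers $Y'$ toward $y'_{k-1}$. On the first block it equals $\lambda s_{t_k}$, where

$$
\hat r=\frac h2-\frac{|Y'-y'_{k-1}|}\kappa,\qquad\lambda=\begin{cases}\exp\big(\zeta\operatorname{sgn}(\hat r-\psi_k(Y))\big),&\hat r\le h/4,\\1,&\hat r>h/4.\end{cases}
$$

Each $\hat s_k$ depends only on the current state. The true score equals $1$ on the second block. In stages 1 and 2, it satisfies $|\log s_{t_k}|\le2\operatorname{artanh}(\rho_k/3)\le\zeta/10$ on the first block. Hence the estimator is $\eta$-accurate. All flip rates are at most $2$.

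**The good event.** Stage 1 preserves $\pi^d$. Consider the event on which both of the following hold:

- $|Y|,|Y'|\le\zeta/30$ at the start of stage 2;
- in each of the $O(1/h)$ later steps, the martingale parts of $Y$ and $Y'$ stay within $\varepsilon$ of zero.

By Hoeffding's inequality and (12), this event fails with probability at most

$$
4e^{-n\zeta^2/1800}+O(1/h)\,e^{-n\gamma^2h/20}\le1/d,
$$

provided that $C_\eta$ is large. This choice also ensures $\varepsilon\ge\sqrt{h/n}$. We work on this event from now on.

**Stage 2.** Both targets lie in $[0,\zeta/30]$. Suppose that a block starts a step at distance $D\le\zeta/15$ from its target, as it does initially. Its average moves by $O(h)$ during the step, and so stays in $[-\zeta/4,\zeta/4]$. By (15), the drift points toward the target and has size at least $\zeta/2$.

Thus the average minus its martingale part approaches the target at speed at least $\zeta/2$ whenever it is more than $\varepsilon$ away. The distance at the end of the step is at most

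$$
\max\{D-\zeta h/2,\ \varepsilon\}+\varepsilon\le\max\{D-\zeta h/4,\ 2\varepsilon\}.
$$

Stage 2 has at least $1/(2h)$ steps, so both blocks end it within $2\varepsilon$ of their targets.

**Stage 3.** We show by downward induction on $k$ that, when the sampler reaches level $t_k$,

$$
|Y-y_k|\le\sqrt\gamma\,h,\qquad|Y'-y'_k|\le2\varepsilon. \tag{16}
$$

Stage 2 gives this for $k=J$. Assume it for some $k\ge1$, and consider step $k$.

For the second block, $Y'_r=O(h)$ throughout the step. Let $M'$ be its martingale part. The quantity $|Y'_r-M'_r-y'_{k-1}|$ starts at $\kappa h/2+O(\varepsilon)$. By (15), it decreases at rate $\kappa+O(h)$ whenever it exceeds $\varepsilon$. Since $h^2\le\varepsilon$, we obtain

$$
\hat r=\min\{r,h/2\}+O(\varepsilon)\qquad(0\le r\le h), \tag{17}
$$

and also $|Y'_h-y'_{k-1}|\le2\varepsilon$.

The average of the first block moves by $O(h)$, and so stays in $I_k$. By (11) and Lemma 4,

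$$
\psi_k(Y_r)=r+\phi_r+O(\varepsilon),\qquad\text{where }\ \phi_r=\psi_k(Y_0)+\int_0^r(\lambda_\sigma-1)\,\mathrm d\sigma.
$$

By (16), $|\phi_0|=O(\sqrt\gamma\,h)$. By (17), there is a constant $C_1$ such that $|\hat r-\psi_k(Y_r)+\phi_r|\le C_1\varepsilon$ for $r\le h/2$. For small $\gamma$, (17) also shows that $\hat r\le h/4$ when $r\le h/5$, and that $\hat r>h/4$ when $r\ge h/3$.

Consequently, whenever $|\phi_r|>C_1\varepsilon$, the derivative $\lambda_r-1$ is either zero or opposite in sign to $\phi_r$. For $r\le h/5$, it has size at least $1-e^{-\zeta}$. For small $\gamma$, it follows that $|\phi_r|$ is at most $C_1\varepsilon$ by time $h/5$ and remains so.

Hence $\psi_k(Y_h)=h+O(\varepsilon)$, which gives $|Y_h-y_{k-1}|=O(\gamma h)\le\sqrt\gamma\,h$. This completes the induction. At $k=0$, (16) places the output in $G$. $\square$

### A.4 Proof of Theorem 3

Fix $k$ and put $\nu=\hat p_{k-1}$. This law is positive, and $\nu-\hat p_k=\tau_k\hat Q_k^\top\nu$. By convexity of $D_{\mathrm{KL}}(\cdot\Vert q_{t_k})$ and Lemma 1,

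$$
D_{\mathrm{KL}}(\nu\Vert q_{t_k})-D_{\mathrm{KL}}(\hat p_k\Vert q_{t_k})\le\big\langle\nu-\hat p_k,\ \log(\nu/q_{t_k})\big\rangle\le\tau_k\,\mathbb E_\nu\big[\mathcal D(\hat s_k\Vert s_{t_k})-u_{t_k}\big].
$$

Adding $\mathbb E_\nu\log(q_{t_k}/q_{t_{k-1}})$ to both sides gives

$$
D_{\mathrm{KL}}(\hat p_{k-1}\Vert q_{t_{k-1}})\le D_{\mathrm{KL}}(\hat p_k\Vert q_{t_k})+\tau_k\,\mathbb E_\nu\mathcal D(\hat s_k\Vert s_{t_k})+\Delta(t_{k-1},t_k,\tau_k).
$$

By (8), the middle terms sum to $\epsilon_{\rm on}$. Therefore

$$
D_{\mathrm{KL}}(\hat p\Vert q_\delta)\le D_{\mathrm{KL}}(\hat p_K\Vert q_T)+\epsilon_{\rm on}+\sum_{k=1}^K\Delta(t_{k-1},t_k,\tau_k). \tag{18}
$$

**Part (a).** By Lemma 2(a) and telescoping, the sum in (18) is at most $dh/(e^\delta-1)\le dh/\delta$. By (3), $q_T\ge b_T^d$. Hence $D_{\mathrm{KL}}(\pi^d\Vert q_T)\le-d\log(1-e^{-T})\le2de^{-T}$ for $T\ge1$.

**Part (b).** By (3) and convexity in the second argument, $D_{\mathrm{KL}}(\pi^d\Vert q_T)\le d\,\mathrm{kl}(1/S\Vert a_T)$. Note that $1/S=\cos^2((K+2)\vartheta)$. Together with Lemma 2(b), this bounds the right side of (18) by

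$$
\epsilon_{\rm on}+d\sum_{k=1}^{K+1}\mathrm{kl}\big(\cos^2((k+1)\vartheta)\,\Vert\cos^2(k\vartheta)\big).
$$

We use $\mathrm{kl}(a\Vert b)\le(a-b)^2/(b(1-b))$ and the fact that $\sin x/x$ decreases on $(0,\pi)$. Each summand is then at most

$$
\frac{4\sin^2\vartheta\,\sin^2((2k+1)\vartheta)}{\sin^2(2k\vartheta)}\le4\vartheta^2\Big(\frac{2k+1}{2k}\Big)^2\le9\vartheta^2.
$$

Since $\vartheta\le\pi/(2(K+2))$, the sum is at most $23/K$. The identity $(1-1/S)(1-e^{-\delta})=\sin^2\vartheta$ gives $\delta=O(K^{-2})$.

Under Assumption 1, $p_{\rm data}(\mathbf z)\le L^{\mathrm{Ham}(\mathbf z,\mathbf x)}p_{\rm data}(\mathbf x)$. So (3) gives $q_\delta\le\big(a_\delta+L(1-a_\delta)\big)^dp_{\rm data}$. Thus $\log(q_\delta/p_{\rm data})\le Ld\sin^2\vartheta\le3Ld/K^2$, which proves the last claim.

**Part (c).** For $t\ge t'$ we have $D_I(t\Vert t')\le(t-t')^2/(2t')$. By Lemma 2(c), the $k$th term of the sum in (18) is at most

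$$
\frac{\Lambda T}{(K+1)^2}\cdot\frac{(2k+1)^2}{2k^2}\le\frac{5\Lambda T}{(K+1)^2}.
$$

Summing over $k$ completes the proof. $\square$

### A.5 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Let $\nu_r$ be the law at time $r$ of step $k$, and put $t=t_k-r$. By Lemma 1,

$$
\frac{\mathrm d}{\mathrm dr}D_{\mathrm{KL}}(\nu_r\Vert q_t)=\big\langle\hat Q_k^\top\nu_r,\ \log(\nu_r/q_t)\big\rangle+\mathbb E_{\nu_r}u_t\le\mathbb E_{\nu_r}\mathcal D(\hat s_k\Vert s_t).
$$

By (2), $u_t\in[-d,d(L-1)]$. Since $\partial_t\log s_t(\mathbf x,\mathbf y)=u_t(\mathbf y)-u_t(\mathbf x)$, each entry $z=\log(s_{t_k}/s_t)$ satisfies $|z|\le hdL\le1$.

The inequality $D_I(\hat s_k\Vert s_{t_k}e^z)\ge0$ reads $\hat s_kz\le D_I(\hat s_k\Vert s_{t_k})+s_{t_k}(e^z-1)$. Hence

$$
D_I(\hat s_k\Vert s_t)=D_I(\hat s_k\Vert s_{t_k})+\hat s_kz+s_{t_k}(e^{-z}-1)\le2D_I(\hat s_k\Vert s_{t_k})+2Lz^2.
$$

Summing over neighbors with weight $1/S$, integrating in $r$, and summing over $k$ gives the claim. $\square$

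*Proof of Proposition 2.* Fix $k$, and put $\nu=\hat p_{k-1}$ and $g(\mathbf x,\mathbf y)=\nu(\mathbf y)/\nu(\mathbf x)$. The forward equation gives

$$
-\frac{\mathrm d}{\mathrm dt}D_{\mathrm{KL}}(q_t\Vert\nu)=\sum_{\mathbf x}q_t(\mathbf x)\sum_{\mathbf y\ne\mathbf x}Q(\mathbf y,\mathbf x)\,s_t\log\frac{s_t}g.
$$

From $\log x\le x-1$ we get $s_t\log(s_t/g)\le D_I(s_t\Vert\hat s_k)+\hat s_k(s_t/g-1)$. The contribution of the last term to the double sum is

$$
\mathbb E_{q_t}\Big[\frac{\hat Q_k^\top\nu}\nu\Big]=\frac1{\tau_k}\,\mathbb E_{q_t}\Big[1-\frac{\hat p_k}\nu\Big]\le\frac1{\tau_k}.
$$

Integrating over $[t_{k-1},t_k]$ and using $h_k\le\tau_k$, we obtain

$$
D_{\mathrm{KL}}(q_{t_{k-1}}\Vert\nu)\le D_{\mathrm{KL}}(q_{t_k}\Vert\nu)+\int_{t_{k-1}}^{t_k}\mathbb E_{q_t}\mathcal D(s_t\Vert\hat s_k)\,\mathrm dt+1.
$$

Finally, $\hat p_k=\nu-\tau_k\hat Q_k^\top\nu\le(1+\tau_kR)\nu$. So $D_{\mathrm{KL}}(q_{t_k}\Vert\nu)\le D_{\mathrm{KL}}(q_{t_k}\Vert\hat p_k)+\log(1+\tau_kR)$. Summing over $k$ gives the claim. $\square$

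## B Omitted Proofs in Appendix A

### B.1 Proof of Lemma 1

With $g(\mathbf x,\mathbf y)=\nu(\mathbf y)/\nu(\mathbf x)$, the left side equals

$$
\sum_{\mathbf x}\nu(\mathbf x)\sum_{\mathbf y\ne\mathbf x}Q(\mathbf y,\mathbf x)\,\hat s\log\frac g{s_t}.
$$

Entrywise,

$$
\hat s\log(g/s_t)=D_I(\hat s\Vert s_t)-D_I(\hat s\Vert g)+g-s_t\le D_I(\hat s\Vert s_t)+g-s_t.
$$

The terms $g$ sum to $\sum_{\mathbf y}\nu(\mathbf y)\sum_{\mathbf x\ne\mathbf y}Q(\mathbf y,\mathbf x)=-\mathbb E_\nu Q(\mathbf x,\mathbf x)$. By (2), the terms $s_t$ sum to $\mathbb E_\nu[u_t(\mathbf x)-Q(\mathbf x,\mathbf x)]$. The difference is $-\mathbb E_\nu u_t$. $\square$

### B.2 Proof of Lemma 2

For the uniform rate matrix, fix $\mathbf x$. Let $N=\mathrm{Ham}(\mathbf z,\mathbf x)$, where $\mathbf z$ follows the posterior law of the data given state $\mathbf x$ at time $t$, and put $\bar N=\mathbb EN$. By (3),

$$
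\frac{q_{t'}(\mathbf x)}{q_t(\mathbf x)}=\mathbb E\Big[\Big(\frac{a_{t'}}{a_t}\Big)^{d-N}\Big(\frac{b_{t'}}{b_t}\Big)^N\Big],\qquad u_t(\mathbf x)=(d-\bar N)\frac{a'_t}{a_t}+\bar N\frac{b'_t}{b_t}.
$$

Jensen's inequality gives

$$
\log\frac{q_t(\mathbf x)}{q_{t'}(\mathbf x)}-\tau u_t(\mathbf x)\le(d-\bar N)F_a+\bar NF_b,
$$

where

$$
F_a=\log\frac{a_t}{a_{t'}}-\tau\frac{a'_t}{a_t},\qquad F_b=\log\frac{b_t}{b_{t'}}-\tau\frac{b'_t}{b_t}.
$$

(a) Let $\tau=t-t'$. The function $\log a_t$ is convex, so $F_a\le0$. The derivative $b'_t/b_t=1/(e^t-1)$ is decreasing, so $F_b\le(t-t')[(e^{t'}-1)^{-1}-(e^t-1)^{-1}]$. The claim follows from $0\le\bar N\le d$.

(b) This choice of $\tau$ makes $F_a=F_b$. Since $a_t+(S-1)b_t=1$ for all $t$, the derivative terms cancel in $a_tF_a+(S-1)b_tF_b$. The common value is therefore $\mathrm{kl}(a_t\Vert a_{t'})$.

(c) The matrix $Q^\top+\Lambda I$ has nonnegative entries, so $e^{\Lambda t}q_t(\mathbf x)$ is a power series in $t$ with nonnegative coefficients. Its logarithm is therefore convex in $\log t$. The tangent inequality at $t$ reads

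$$
\log\frac{q_t(\mathbf x)}{q_{t'}(\mathbf x)}+\Lambda(t-t')\le t\log(t/t')\,\big(u_t(\mathbf x)+\Lambda\big).
$$

Rearranging gives the claim. $\square$

### B.3 Proof of Lemma 3

The function $1/V_k$ is bounded above and below, and it has at most one jump, located at $y_k^*$. So $y_{k-1}$ depends continuously on $(y_k,y_k^*)$, and $y_0$ depends continuously on $(y_K,w)$.

Put $z(t)=e^ty(t)$. While $y\in I_k$ during step $k$, (9) gives

$$
-\frac{\mathrm dz}{\mathrm dt}=\frac{2(\alpha_je^{t-t_k}-z)}{1-\alpha_j^2\rho_k^2},\qquad\alpha_je^{t-t_k}\in[0.9\alpha_j,\alpha_j], \tag{19}
$$

where $j=1$ below $y_k^*$ and $j=2$ above it. If $z\in[0,1/3]$, then $0\le y\le e^{0.1}\rho_k/3\le0.37\rho_k$, so (19) applies. It shows that the interval $[0,1/3]$ is invariant for $z$.

By the intermediate value theorem, it remains to find, in each case, one orbit with $z(\delta)<7/24$ and one with $z(\delta)>7/24$.

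(i) For $w$ close to $0$, (10) gives $y_k^*>1$ for all $k$. Then $j=1$ throughout, and $z(\delta)\le1/4$. For $w$ close to $1$, we have $y_k^*<0$ for all $k$. Then $j=2$ throughout, and (19) gives $z(\delta)\ge0.3(1-e^{-2(T-\delta)})>7/24$.

(ii) For $w=1/2$, the point $y_k^*$ is the mean of a density on $[\rho_k/4,\rho_k/3]$ whose values differ by a factor of at most $9/8$. It is therefore at distance at least $\frac89\cdot\frac{\rho_k}{24}$ from both endpoints. Hence $0.28\rho_k<y_k^*<0.3\rho_k$.

If $z\le1/4$, then $y\le e^{0.1}\rho_k/4<y_k^*$, so $j=1$ and (19) preserves $z\le1/4$. If $z\ge0.3$, then $y\ge0.3\rho_k>y_k^*$, so $j=2$ and (19) preserves $z\ge0.3$. The starting values $z(T)=1/4$ and $z(T)=1/3$ give the two required orbits. $\square$

### B.4 Proof of Lemma 4

The path $\bar Y=Y-M$ is absolutely continuous and increases at speed at least $c_0/2$. It therefore spends time $O(\varepsilon)$ within distance $2\varepsilon$ of $y^*$ or of a breakpoint of $V$.

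At all other times, $Y_\sigma$ and $\bar Y_\sigma$ lie in the same Lipschitz piece, and $|Y_\sigma-y^*|\ge\varepsilon$. At these times,

$$
|B_\sigma-V(\bar Y_\sigma)|\le C_0\varepsilon+C_0e^{-c_0n\varepsilon}.
$$

Since $\ell e^{-c_0n\varepsilon}\le\ell/(c_0n\varepsilon)\le\varepsilon/c_0$, we obtain $\int_0^\ell|B_\sigma-V(\bar Y_\sigma)|\,\mathrm d\sigma=O(\varepsilon)$. A change of variables now gives

$$
\int_{Y_0}^{\bar Y_r}\frac{\mathrm dy}{V(y)}=\int_0^r\lambda_\sigma\frac{B_\sigma}{V(\bar Y_\sigma)}\,\mathrm d\sigma=\int_0^r\lambda_\sigma\,\mathrm d\sigma+O(\varepsilon).
$$

Replacing $\bar Y_r$ by $Y_r$ changes the left side by at most $\varepsilon/c_0$. $\square$

## C Practical Algorithm

Under the exponential clock, the end of a step competes with the jumps of the chain as one more event of rate $1/\tau_k$. The sampler can therefore be run exactly, with no time variable and no global bound on the rates.

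**Algorithm 1 (Time-frozen sampling with the exponential clock).**

1. Draw $\mathbf x\sim\pi^d$ and set $k=K$.
2. While $k\ge1$, evaluate $\hat s_k(\mathbf x,\cdot)$ and put $R=\sum_{\mathbf y\ne\mathbf x}\hat Q_k(\mathbf x,\mathbf y)$.
   - With probability $1/(1+\tau_kR)$, decrease $k$ by one.
   - Otherwise, replace $\mathbf x$ by a neighbor $\mathbf y$ drawn with probability $\hat Q_k(\mathbf x,\mathbf y)/R$.
3. Return $\mathbf x$.

The algorithm makes one score evaluation per jump and one per noise level.
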